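# Competing Sellers with Financial Milestones: When Feedback-Form Policies Collude

Claude

*Autonomous unpublished manuscript*

We study sellers of substitute goods, each of which raises its price when it is ahead of its financial targets and lowers it when it is behind. A seller sees only its own sales and keeps its own review calendar. Demand is stationary, stock is ample, and the feedback uses a small gain, long review periods, and a dead band. Suppose that the market starts at competitive prices and that each seller keeps its revenue target slightly below the best rate it has recorded. We allow any number of asymmetric sellers and any Lipschitz, quasi-concave demand and revenue system with strict substitution and a nonbinding price cap. We prove that, with high probability, prices spend all but a vanishing fraction of the horizon in an approximate *core* of the pricing game: no cartel could pay all of its members appreciably more. Under an additional convexity condition, no unilateral deviation that begins after prices have paused gains a nonvanishing amount per unit of time. No collusive policy based on own sales can extend this guarantee to deviations from time zero. For smooth demand without quasi-concavity, limit prices still satisfy the first-order conditions of a cartel. In logit markets, they leave buyers no better off than a merger of all sellers would.

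*Key words*: revenue management; dynamic pricing; milestones; feedback; algorithmic collusion; core; asymptotic analysis

## 1. Introduction

Pricing against a plan is ordinary management. A developer compares recent receipts with the pace that its loan requires, and adjusts the price list in the direction of the difference. Besbes and Maglaras (2012) asked whether this practice is sensible and how much it needs to know about demand. For a monopolist with scarce capacity, they showed that tracking the most stringent milestone is nearly optimal and needs almost no demand information.

Developers, however, have neighbors, and the neighbors have plans too. A seller that is ahead of plan raises its price and sends some customers next door. The neighbor is then ahead of plan, raises its own price, and sends customers back. Neither seller needs to know that the other exists. Where does this process stop?

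We show that with fixed milestones it stops near the highest prices that the milestones permit. We then add a second familiar practice, the *ratchet*, under which a good result raises the target for later periods (Weitzman 1980). With the ratchet, the process stops at prices that a cartel could have negotiated. The same feedback also polices these prices, because a seller that undercuts puts its rivals behind plan and they cut in response. Thus target tracking can both find a collusive agreement and enforce it, with no demand model, communication, or observation of rivals.

### 1.1. Main Results and Contributions

All results concern stationary demand and sellers that do not run out of stock. The policy is the feedback rule of Besbes and Maglaras with a dead band, a small gain, and long review periods. Initial prices meet any milestones with some headroom. Tuning parameters may differ across sellers by any fixed factor, and review calendars need not be aligned.

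*Fixed milestones.* For quasi-concave demand and revenue with substitution, prices rise to approximately the greatest vector that meets the current milestone rates. If all milestones concern revenue, this vector is at least as high as every price agreement that the sellers prefer to the status quo (Theorem 1).

*Collusion.* Our main result adds the ratchet, strict substitution, and a nonbinding price cap. From a competitive start and without sales milestones, prices reach an approximate core (Theorem 2). A restricted version allows sales milestones. Over a horizon $n$, the accumulated error is $O(n^{3/4}(\log n)^{1/4})$, with an exponent that does not depend on the number of sellers. If quasi-concavity is replaced by smoothness, limit prices are stationary points of a positively weighted sum of the sellers' revenues (Theorem 3).

*Enforcement.* Add a convexity condition, which holds for logit demand and for positive linear demand. Once prices have paused, even a seller that knows demand and observes everything gains only $o(n)$ by deviating (Theorem 4). The restriction on when the deviation starts cannot be removed, for this or any other policy that reaches the core from own sales data (Proposition 3).

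*Buyers.* In logit markets, however asymmetric, consumer surplus at the limit prices is at most its value after a merger to monopoly (Corollary 2).

### 1.2. Literature Review

The feedback signal and the required rates are those of Besbes and Maglaras (2012). Their analysis concerns one seller with finite inventory, and ours concerns the interaction of many sellers with ample inventory.

Calvano et al. (2020) found collusion in simulations of Q-learning. Proofs have required more special settings. Cooper et al. (2015) show that duopolists who fit linear monopoly models may reach cooperative prices, depending on initial conditions. Hansen et al. (2021) rely on price experiments that become synchronized. Meylahn and den Boer (2022) and Loots and den Boer (2023) design duopoly algorithms for the purpose of colluding. The closest recent result is that of Baek et al. (2026), for estimate-then-optimize pricing under symmetric linear demand. They obtain supracompetitive prices from a region of initial experiments, and monopoly prices in a limit with symmetric experiments. Other work suggests that such outcomes are fragile. Wu and Zeevi (2026) find that least-squares sellers who ignore their rivals do not collude robustly, and Conjeaud et al. (2026) find that asynchrony hampers collusion. We know of no earlier theorem in which asynchronous sellers, using only their own noisy sales, reach and sustain the core for a nonparametric class of asymmetric markets.

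Aspiration levels are known to promote cooperation (Karandikar et al. 1998, Dixon 2000), and so is simultaneous trial and error (Huck et al. 2004). Marden et al. (2014) construct a payoff-based rule whose stochastically stable states are efficient in finite interdependent games. Fershtman et al. (1991) support cooperation through observable target contracts. Our sellers do not experiment at random or observe one another's targets, and our main bounds hold over a finite horizon.

Several ingredients come from elsewhere. For one seller, our ratcheted rule resembles the monotone search of Chen (2021) and Jia et al. (2021), which stops when the reward falls below its record. Monotone iteration toward individual targets is standard in power control (Yates 1995). Our core is the analogue of Foley's (1970) core for public goods. The link between efficiency and a Perron eigenvalue appears in Elliott and Golub (2019), and Proposition 3 uses a mimicking argument in the tradition of Hurwicz (1972).

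## 2. Model

There are $N\ge2$ sellers and a horizon $T$. Seller $i$ has unit cost $c_i$ and posts a price in $[l_i,u_i]$. Let $P=\prod_i[l_i,u_i]$. Its cumulative sales $S_i(t)$ form a counting process with intensity $\lambda_i(p(t-))$, where $p(t)\in P$ is the price vector. Its cumulative revenue and its revenue rate, both net of cost, are

$$R_i(t)=\int_0^t(p_i(s-)-c_i)\,dS_i(s),\qquad r_i(p)=(p_i-c_i)\lambda_i(p).$$

We choose units so that $0\le\lambda_i\le1$ and $c_i\le l_i<u_i\le c_i+1$. Inequalities between vectors are coordinatewise, $\|\cdot\|$ is the $\ell_1$ norm, and $e_j$ is the $j$th unit vector. The initial price vector $p^0$ is interior to $P$. We write $r_i^0=r_i(p^0)$ and assume that $\rho:=\min_i r_i^0>0$.

### 2.1. Financial Constraints

Each seller has finitely many milestones, possibly none, with dates in $(0,T]$. A sales milestone $(\tau,\xi)$ requires $S_i(\tau)\ge\xi$. A revenue milestone $(\tau,\zeta)$ requires $R_i(\tau)\ge\zeta$. At a review date $t$, the most stringent required rates of seller $i$ are

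$$x_i(t)=\max_{(\tau,\xi):\,\tau>t}\frac{\xi-S_i(t)}{\tau-t},\qquad y_i(t)=\max_{(\tau,\zeta):\,\tau>t}\frac{\zeta-R_i(t)}{\tau-t}.\tag{1}$$

An empty maximum is $-\infty$. These rates are held fixed between the seller's reviews.

### 2.2. Benchmarks and Assumptions

We call $p^0$ *competitive* if no seller gains from a unilateral price cut at $p^0$. Every Nash equilibrium is competitive.

**Definition.** A vector $p\in P$ is in the *$\gamma$-core* if, for every nonempty set $G$ of sellers and every $q\in P$ with $q_j=p_j^0$ for $j\notin G$, some $i\in G$ has $r_i(q)\le r_i(p)+\gamma$. The *core* is the $0$-core.

Taking $G$ to be all sellers shows that core prices are weakly Pareto efficient for the sellers. Taking singletons shows that they give each seller at least $r_i^0$. The remaining conditions say that no smaller cartel, formed at the status quo, could have paid all of its members more.

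**Assumption 1.** *Each $\lambda_i$ is nondecreasing in $p_j$ for $j\ne i$. The functions $\lambda_i$ and $r_i$ are $L$-Lipschitz, where $L\ge1$.*

**Assumption 2.** *For every $i$, $r_i(u)\le r_i^0/2$. There is $\kappa\in(0,L]$ such that*

$$g(p+ae_j)\ge g(p)+\kappa a\quad\text{for } g\in\{\lambda_i,r_i\},\ j\ne i,\ a\ge0,$$

*whenever $p,\,p+ae_j\in P$ and $r_i(p)\ge r_i^0/2$.*

**Assumption 3.** *The functions $\lambda_i$ and $r_i$ are quasi-concave on $P$.*

Assumption 2 says that the price cap is unattractive and that substitution is strict. Assumption 3 holds whenever each $\lambda_i$ is log-concave. This covers linear and logit demand. It also covers every unit-demand market in which buyers maximize value less price and valuations have a log-concave joint density, because marginals of log-concave functions are log-concave (Prékopa 1973). We assume neither symmetry nor strategic complementarity.

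Under Assumption 1, if $p^0$ is competitive, then

$$q\le p^0\quad\Longrightarrow\quad r_i(q)\le r_i(q_i,p^0_{-i})\le r_i^0\quad\text{for all } i.\tag{2}$$

## 3. Analysis of a Related Deterministic Problem

Suppose that the sellers observe their mean rates and have come to rest at $p$. Each is held back by one performance measure $g_i$, either sales or revenue. A group of them might still be able to raise prices together and all move ahead of target. The next result rules this out if some lower price vector puts all of them ahead.

**Proposition 1.** *Let Assumptions 1 and 3 hold. Let $p\in P$, let $I$ be a set of sellers, and let $g_i\in\{\lambda_i,r_i\}$ for $i\in I$. Suppose that some $v\in P$ satisfies $v\le p$ and $g_i(v)>g_i(p)$ for all $i\in I$. If $q\in P$ is such that every $i$ with $q_i>p_i$ belongs to $I$ and has $g_i(q)>g_i(p)$, then $q\le p$.*

We call $v$ a *witness*. The proposition suggests the following argument, which the proofs make precise.

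Suppose that the sellers come to rest at $p$, and that a cartel could pay all of them more by raising prices from $p^0$ to $q$. The history of the feedback process supplies a witness, so $q\le p$. The sellers have therefore already climbed past $q$. Consider the *last* seller to pass its cartel price. At that moment, it was charging about $q_i$ and all of its rivals were charging at least their cartel prices. It therefore earned about $r_i(q)$ or more. The ratchet recorded this revenue, and the seller never gave up much of it afterward. So the cartel could not have paid this seller appreciably more.

## 4. The Limited Demand Model Information Setting

### 4.1. The Feedback Pricing Policy

Fix scales $h,\delta,\varepsilon>0$ and a heterogeneity factor $K\ge1$. Seller $i$ has a dead band $\delta_i\in[\delta,K\delta]$ and an allowance $\varepsilon_i\in[\varepsilon,K\varepsilon]$. It also has a deterministic review calendar that contains $0$, $T$, and its milestone dates, with gaps in $[h,Kh]$. Its *budget* $b_i$ is an internal target for the revenue rate, initially $-\infty$.

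**Feedback Pricing Policy.** At each review date $t\in(0,T)$, with previous review date $t'$, seller $i$ does the following.

1. **Estimation.** Compute $\hat\lambda_i=(S_i(t)-S_i(t'))/(t-t')$ and $\hat r_i=(p_i(t')-c_i)\hat\lambda_i$.
2. **Target update.** Compute (1). With the ratchet, set $b_i(t)=\max\{b_i(t'),\ \hat r_i-\varepsilon_i\}$. Without it, keep $b_i(t)=-\infty$.
3. **Feedback signal.** Compute
$$\hat\Delta_i=\min\{\hat\lambda_i-x_i(t),\ \hat r_i-y_i(t),\ \hat r_i-b_i(t)\}.$$
4. **Price update.** If $|\hat\Delta_i|<\delta_i$, keep the price. Otherwise add $\alpha\hat\Delta_i$ to it and project onto $[l_i,u_i]$. The gain $\alpha\in[1/(2KL),\,1/(2L)]$ may depend on the seller and on its history.

Prices and budgets are constant between the seller's reviews. A seller without the ratchet is assumed to have a milestone at $T$, so its signal is finite. Throughout, we assume

$$2K\delta\le\varepsilon\le1,\qquad \lambda_i(p^0)\ge x_i(0)+\varepsilon,\qquad r_i^0\ge y_i(0)+\varepsilon\quad\text{for all } i.\tag{3}$$

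The last two conditions are vacuous when there are no milestones. Results for the ratchet also use

$$\delta\le\frac{\kappa\varepsilon}{8KL},\qquad K\varepsilon\le\frac{\rho}{4}.\tag{4}$$

### 4.2. Performance Analysis

Let $\eta=\delta/4$. Let $\mathscr A$ be the event that, for every seller $i$ and every pair of its consecutive review dates $t'<t$,

$$\Big|S_i(t)-S_i(t')-\int_{t'}^t\lambda_i(p(s))\,ds\Big|\le\eta\,(t-t').$$

Call a time $t\in[2Kh,T)$ *quiet* if $p(\cdot)$ is constant on $[t-2Kh,t]$. Define

$$\beta=\frac{2NT}{h}\,e^{-\delta^2h/64},\qquad W=\frac{8NK^2Lh}{\delta}.$$

**Proposition 2.** *Let Assumption 1 hold. Then $\mathbb P(\mathscr A)\ge1-\beta$. On $\mathscr A$, with or without the ratchet, no price ever falls, every milestone is met, and the times that are not quiet have total length at most $W$.*

The bound $W$ does not depend on $T$ directly, so it remains to describe prices at quiet times. We begin with fixed milestones.

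**Theorem 1 (Highest Compatible Prices).** *Let Assumptions 1 and 3 hold, and suppose that no seller uses the ratchet. On $\mathscr A$, at every quiet time $t$, we have $p(t)\ge q$ for every $q\in P$ such that*

$$\lambda_i(q)\ge x_i(t)+2K\delta\quad\text{and}\quad r_i(q)\ge y_i(t)+2K\delta\quad\text{for all } i.$$

*If there are no sales milestones, then $p(t)\ge q$ for every $q$ with $r(q)\ge r^0$, and in particular for every $q$ in the core.*

Fixed revenue milestones can therefore carry prices beyond the level that is good for the sellers. The ratchet removes this overshoot.

**Theorem 2 (Core).** *Let Assumptions 1–3 and (4) hold, and suppose that all sellers use the ratchet. On $\mathscr A$, the following hold at every quiet time $t$.*

*(i) For all $i$, $r_i(p(t))\ge r_i^0-K\varepsilon$, and $r_i(p(s))\ge r_i(p(t))-K\varepsilon$ for all $s\in[t,T)$.*

*(ii) Let $q\in P$ be such that $G=\{i:q_i>p_i^0\}$ is nonempty and $\lambda_i(q)\ge x_i(t)+2K\delta$ for all $i\in G$. Then $r_i(q)\le r_i(p(t))+2K\varepsilon$ for some $i\in G$.*

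*(iii) If there are no sales milestones and $p^0$ is competitive, then $p(t)$ is in the $2K\varepsilon$-core.*

The theorem and its proof remain valid for $N=1$. In that case, part (iii) says that the rule nearly maximizes revenue. A seller could thus adopt it as a way of finding its own best price, with no thought of its rivals.

Without quasi-concavity, even a monopolist may stop at a local maximum. The local form of the conclusion survives.

**Theorem 3 (Cartel First-Order Conditions).** *Let Assumptions 1 and 2 hold and let $p^0$ be competitive. Suppose that $r$ is continuously differentiable on the set of interior points of $P$ at which $r_i>r_i^0/2$ for all $i$. Consider a sequence of systems with the same demand, $p^0$, and $K$, in which all sellers use the ratchet, there are no sales milestones, (4) holds, and $\varepsilon\to0$. In each system, take the price vector at any quiet time on any sample path in $\mathscr A$. For every limit point $p^*$ of these vectors, there are weights $w_1,\dots,w_N>0$ such that*

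$$\sum_i w_i\nabla r_i(p^*)=0.\tag{5}$$

### 4.3. Incentives to Deviate

By (5) and strict substitution, $\partial r_k(p^*)/\partial p_k<0$ for every $k$. If its rivals held still, every seller would gain an amount proportional to $T$ by undercutting. We now show that the rivals' feedback removes this gain. A deviating seller may change its price many times within one review period of a rival, so we need a condition on such mixing.

**Assumption 4.** *For every $k$ and $p_{-k}$, the set $\{z\in\mathbb R^N: z\le r(p_k,p_{-k})\text{ for some }p_k\in[l_k,u_k]\}$ is convex.*

This holds for linear demand that is positive on $P$, because $r_k$ is concave and the other revenues are affine in $p_k$. It holds for logit demand for the same reason, with the market share of $k$ in place of $p_k$.

A *late deviation* by seller $k$ follows the policy up to a stopping time $\sigma$ that is either quiet or equal to $T$. After $\sigma$, it uses any nonanticipating price process. The seller may know the demand system, observe all prices and sales, and ignore its own milestones.

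**Theorem 4 (Enforcement).** *Let Assumptions 1–4 and (4) hold, let $p^0$ be competitive, and let $T\ge h/\varepsilon$. Suppose that all sellers use the ratchet and that there are no sales milestones. No late deviation by one seller increases its expected revenue by more than*

$$(\mathscr C\sqrt\varepsilon+2\beta)\,T,$$

*where $\mathscr C$ depends only on $N,K,L,\kappa,\rho$, and $\min_i(p_i^0-l_i)$.*

The following choice of scales combines the results.

**Corollary 1.** *Let Assumptions 1–3 hold and let $p^0$ be competitive. Suppose that all sellers use the ratchet and that there are no sales milestones. Take*

$$T=n,\qquad\varepsilon=\Big(\frac{\log n}{n}\Big)^{1/4},\qquad\delta=\frac{\kappa\varepsilon}{8KL},\qquad h=\frac{128\log n}{\delta^2}.$$

*For large $n$, the following hold with probability at least $1-2N/n$. All milestones are met, and prices are in the $2K\varepsilon$-core for all but a fraction $O(\varepsilon)$ of the horizon. Uniformly over $G$ and $q$ as in the definition of the core,*

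$$\min_{i\in G}\{n\,r_i(q)-R_i(n)\}\le O\big(n^{3/4}(\log n)^{1/4}\big).$$

*If Assumption 4 also holds, a late deviation gains at most $O(n^{7/8}(\log n)^{1/8})$ in expectation.*

For comparison, Chen (2021) shows that $3/4$ is the optimal regret exponent for a single decision maker with a Lipschitz quasi-concave reward whose actions may only increase. We do not claim a lower bound for our model.

Theorem 4 does not cover a seller that manipulates the initial climb. No collusive policy based on own sales can cover this case. Consider two sellers with zero costs, prices in $[1/2,19/10]$, and sales driven by independent Poisson processes, with

$$\lambda_i(p)=2-p_i+a(p_j-1),\qquad a\in\{1/10,\ 1/8\}.\tag{6}$$

In both markets, $p^0=(1,1)$ is a Nash equilibrium, and Assumptions 1–4 hold after a change of units.

**Proposition 3.** *For each $T$, give each seller a policy that uses only its own history and private randomization. Suppose that, in the market $a=1/10$, the expected time average of the distance from $p(t)$ to the core tends to zero as $T\to\infty$. Then, in the market $a=1/8$ and for all large $T$, one of the sellers can gain at least $T/4000$ by deviating from time zero, if it knows demand and observes its rival's price.*

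## 5. An Illustration: Logit Markets

Let

$$\lambda_i(p)=\Lambda\frac{e^{a_i-\chi p_i}}{1+E(p)},\qquad E(p)=\sum_je^{a_j-\chi p_j},$$

with $\chi>0$ and arbitrary qualities $a_i$ and costs $c_i$. If the price caps are high enough, Assumptions 1–4 hold after a change of units. Consumer surplus per arrival is $\chi^{-1}\log(1+E(p))$.

**Corollary 2.** *In a logit market, let $p^*$ be any limit point as in Theorem 3. Consumer surplus and total sales at $p^*$ are at most their values at the prices that maximize $\sum_i r_i$.*

The number of sellers therefore gives buyers no protection in this limit. A ban on exchanging data would not help either, because no data are exchanged.

These conclusions rely on stationary demand. A lasting fall in demand could make recorded budgets infeasible, and we do not analyze the price cuts that would follow. If inventories are finite, our description of the price path applies up to the first stock-out.

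## Appendix A. Proofs

**Proof of Proposition 1.** Suppose that $q\not\le p$. Let $a\in[0,1)$ be the minimum of $(p_i-v_i)/(q_i-v_i)$ over the sellers with $q_i>p_i$, and let $i$ attain it. The point $z=(1-a)v+aq$ satisfies $z\le p$ and $z_i=p_i$. By substitution and quasi-concavity,

$$g_i(p)\ge g_i(z)\ge\min\{g_i(v),g_i(q)\}>g_i(p),$$

a contradiction. □

**Proof of Proposition 2.** *Step 1: the probability of $\mathscr A$.* Fix a review period of seller $i$, of length $\ell\ge h$. Let $A\le\ell$ be its integrated intensity and let $M$ be its sales less $A$. The exponential supermartingale of a counting process gives $\mathbb E\exp\{\theta M-(e^\theta-1-\theta)A\}\le1$. Hence $\mathbb Ee^{\theta M}\le e^{\theta^2\ell}$ for $|\theta|\le1$. Taking $\theta=\pm\eta/2$ yields

$$\mathbb P(|M|>\eta\ell)\le2e^{-\eta^2\ell/4}\le2e^{-\delta^2h/64}.$$

There are at most $NT/h$ periods, so $\mathbb P(\mathscr A)\ge1-\beta$. This step holds for arbitrary nonanticipating prices.

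*Step 2: an invariant.* We work on $\mathscr A$ and use induction over the review dates of all sellers. We show that prices are nondecreasing, that $x_i$ and $y_i$ are nonincreasing, and that

$$\lambda_i(p(t))\ge x_i(t)+\eta,\qquad r_i(p(t))\ge\max\{y_i(t),b_i(t)\}+\eta\qquad(t<T).\tag{A1}$$

At time $0$, this follows from (3). Suppose that it holds before $t$, and that seller $i$ has consecutive review dates $t'<t$. On $[t',t)$, its own price is fixed and its rivals' prices do not fall. Therefore

$$\lambda_i(p(t'))-\eta\le\hat\lambda_i\le\lambda_i(p(t-))+\eta,\qquad r_i(p(t'))-\eta\le\hat r_i\le r_i(p(t-))+\eta.\tag{A2}$$

Together with (A1) at $t'$, this gives $\hat\lambda_i\ge x_i(t')$ and $\hat r_i\ge\max\{y_i(t'),b_i(t')\}$. For a sales milestone with $\tau\ge t$, it follows that

$$\xi-S_i(t)\le x_i(t')(\tau-t')-x_i(t')(t-t')=x_i(t')(\tau-t).$$

So a milestone due at $t$ is met, including when $t=T$, and $x_i(t)\le x_i(t')$. The same argument applies to revenue milestones. For $t<T$, we also have $\hat r_i-b_i(t)\ge0$. Thus $\hat\Delta_i\ge0$, and the price does not fall.

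If $\hat\Delta_i<\delta_i$, the seller's price is unchanged and its mean rates have not fallen. Then (A1) needs checking only if the budget has just risen. In that case, $r_i(p(t))\ge\hat r_i-\eta=b_i(t)+\varepsilon_i-\eta\ge b_i(t)+\eta$.

If $\hat\Delta_i\ge\delta_i$, then by (A2) each mean rate at $p(t-)$ exceeds its updated targets by at least $\hat\Delta_i-\eta$. The seller's price increase lowers either rate by at most $\hat\Delta_i/2$. The remaining margin is at least $\delta/2-\eta=\eta$.

Price increases by other sellers cannot lower a seller's rates. This covers simultaneous reviews, as well as sellers that do not review at $t$, and completes the induction.

*Step 3: quiet times.* Every price change, except one that reaches the cap, is at least $\delta/(2KL)$. Each seller therefore changes its price at most $1+2KL/\delta$ times. A time in $[0,T)$ that is not quiet lies within $2Kh$ after time $0$ or after a change. Such times have total length at most $2Kh(1+N+2NKL/\delta)\le W$. □

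**Proof of Corollary 1.** For large $n$, condition (4) holds, $n\ge h/\varepsilon$, and $\beta\le2N/n$. Also $W=O(\varepsilon^{-3}\log n)=O(\varepsilon n)$. The claims about milestones and prices follow from Proposition 2 and Theorem 2.

On $\mathscr A$, choose a quiet time $t\le2W$. Theorem 2(i) gives $R_i(n)\ge(n-2W)(r_i(p(t))-K\varepsilon)-\eta n$. For the member of $G$ supplied by Theorem 2(iii), it follows that $nr_i(q)-R_i(n)\le3K\varepsilon n+2W+\eta n=O(\varepsilon n)$. The last claim follows from Theorem 4. □

**Proof of Proposition 3.** Put $z_i=p_i-1$, $s=z_1+z_2$, and $Q=z_1^2+z_2^2$. In market $a$,

$$r_i=1-z_i^2+az_j(1+z_i),\qquad r_1+r_2=2+as+as^2-(1+a)Q.$$

Since $Q\ge s^2/2$, total revenue is at most $2+a^2/(2(1-a))$. For $a=1/8$, this is $2+1/112$.

In the market $a=1/8$, let seller $i$ deviate as follows. It runs its prescribed policy on fictitious sales. These are generated from the demand function with $a=1/10$, at the policy's recommended price and the rival's actual price. When the policy recommends $1+z_i$, the seller posts $1+4z_i/5$. The rival then faces exactly the demand that it would face in the market $a=1/10$. Hence the recommended price and the rival's price have the joint law of the undisturbed price process in that market. The deviating seller earns at rate

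$$V_i(z)=(1+4z_i/5)(1-4z_i/5+z_j/8).$$

We bound $V_1+V_2$ on the core of the market $a=1/10$. There $r_1,r_2\ge1$, which forces $0\le z_i<9/10$, so core points are interior. The Jacobian of $r$ is singular at a core point, since otherwise some direction would raise both revenues. Thus

$$(2z_1-az_2)(2z_2-az_1)=a^2(1+z_1)(1+z_2),$$

which reduces to $Q=(200s^2-s-1)/220$. The bound $Q\ge s^2/2$ now gives $s\ge1/9$. The inequality $0\le r_1+r_2-2=(1+21s-180s^2)/200$ gives $s\le2/13$. Finally,

$$V_1+V_2-2=\frac s8+\frac{s^2}{10}-\frac{37}{50}\,Q.$$

After substituting for $Q$, this is a concave function of $s$. It exceeds $0.0105$ at $s=1/9$ and $0.0095$ at $s=2/13$. So $V_1+V_2>2.0095$ on the core.

Because $V_1+V_2$ is Lipschitz, the expected revenues from the two unilateral deviations sum to at least $(2.0095-o(1))T$. The expected revenues without deviation sum to at most $(2+1/112)T$. The difference exceeds $T/2000$ for large $T$, so one seller gains at least $T/4000$. □

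**Proof of Corollary 2.** Consider any $p$ with positive margins that satisfies (5) with positive weights. Let $s_i=\lambda_i/\Lambda$, $m_i=\chi(p_i-c_i)$, and $\nu_i=w_ir_i/\sum_jw_jr_j$. Condition (5) reads $\nu_i(1/m_i-1)+s_i=0$. Hence $m_i>1$ and $\nu_i=s_i+s_i/(m_i-1)$. Summing over $i$ and using $1-\sum_is_i=1/(1+E)$ gives

$$\sum_iA_if(z_i)=1,\qquad\text{where } A_i=e^{a_i-\chi c_i-1},\quad z_i=e^{1-m_i},\quad f(z)=\frac{z}{\log(1/z)}.$$

Moreover, $E(p)=\sum_iA_iz_i$. The function $f$ is strictly increasing and convex on $(0,1)$, because $f'(z)=1/\log(1/z)+1/\log^2(1/z)$.

The merged firm's optimal prices satisfy (5) with equal weights and have equal margins, a standard property of logit demand (Anderson et al. 1992). With $A=\sum_iA_i$, their common value $z^M$ of $z_i$ satisfies $f(z^M)=1/A$. Jensen's inequality gives $f(E(p^*)/A)\le1/A$, and so $E(p^*)\le Az^M$. The right side is the value of $E$ after the merger. Both consumer surplus and total sales increase with $E$. □

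## Appendix B. Proofs of Theorems 1–3

### Overview

We work on $\mathscr A$ and use (A1) and (A2). Lemma 1 shows that a seller with the ratchet never gives up much revenue. Lemma 2 constructs the witness needed for Proposition 1. The difficulty is that budgets rise over time, so $p^0$ need not be a witness. We use instead the last moment at which a binding budget rose. The seller that raised it had room to spare, and a small increase in that seller's price passes some of the room to everyone else. All conclusions about a time $t$ use only the history up to $t$.

### Preliminaries

**Lemma 1.** *Let Assumptions 1 and 2 and (4) hold, and let all sellers use the ratchet. Every price increase of seller $i$ is at most $\varepsilon_i/(2L)$. If $s$ is a review date of $i$, including $s=0$, then*

$$r_i(p(t))\ge r_i(p(s))-\varepsilon_i\qquad(s\le t<T).\tag{B1}$$

*In particular, $r_i(p(t))\ge3r_i^0/4$ and $p_i(t)<u_i$ for all $t<T$.*

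*Proof.* The first claim follows from $\hat\Delta_i\le\hat r_i-b_i\le\varepsilon_i$. Before its next review after $s$, the seller's revenue rate cannot fall. From that review on, (A2) gives $b_i\ge r_i(p(s))-\eta-\varepsilon_i$, and (A1) gives (B1). Taking $s=0$ and using (4) gives $r_i(p(t))\ge3r_i^0/4$. Since $r_i(u_i,p_{-i})\le r_i(u)\le r_i^0/2$, the cap is never reached. □

Fix a quiet time $t$ and let $I=\{i:p_i(t)<u_i\}$. The last completed review period of each seller lies in $[t-2Kh,t]$. Prices equaled $p(t)$ during that period and did not change at its end. For $i\in I$, this means that $\hat\Delta_i<K\delta$. We can therefore choose a *binding pair* $(g_i,\theta_i)$ among $(\lambda_i,x_i(t))$, $(r_i,y_i(t))$, and $(r_i,b_i(t))$ such that

$$g_i(p(t))<\theta_i+K\delta+\eta.\tag{B2}$$

**Lemma 2.** *Let Assumption 1 hold. Suppose either that no seller uses the ratchet or that the hypotheses of Lemma 1 hold. There are a time $s_0\le t$ and a vector $v$, with $p(s_0)\le v\le p(t)$, such that for all $i\in I$,*

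$$g_i(v)>g_i(p(t)),\qquad\text{and}\qquad g_i(p(s))\ge g_i(p(t))-K\delta\quad\text{for } s\in[s_0,t].$$

*Proof.* Call a seller *budget-bound* if its chosen pair is $(r_i,b_i(t))$. If there is no such seller, let $s_0=0$. Otherwise, let $s_0$ be the last date in $(0,t]$ at which the budget of a budget-bound seller rose. Such a date exists because budgets start at $-\infty$.

Required rates never increase, and the budgets of budget-bound sellers are constant on $[s_0,t]$. Hence (A1) gives

$$g_i(p(s))\ge\theta_i+\eta\qquad(i\in I,\ s_0\le s\le t).\tag{B3}$$

Together with (B2), this proves the second claim.

*Case 1: no seller is budget-bound.* Take $v=p^0$. By (3) and (B2),

$$g_i(v)\ge\theta_i+\varepsilon\ge\theta_i+2K\delta>g_i(p(t)).$$

*Case 2: the budget of a budget-bound seller $k$ rose at $s_0$.* Its estimate at that review was $\hat r_k=\theta_k+\varepsilon_k$. By (A2) and Lemma 1,

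$$r_k(p(s_0))\ge\theta_k+\varepsilon_k-\eta-\varepsilon_k/2\ge\theta_k+\varepsilon/2-\eta.$$

By (4), $K\delta\le\varepsilon/8$ and $\eta\le\varepsilon/32$. Subtracting (B2) therefore gives

$$r_k(p(s_0))-r_k(p(t))>\varepsilon/4.\tag{B4}$$

Rivals' prices have not fallen, so (B4) implies $p_k(t)-p_k(s_0)>\varepsilon/(4L)$. Set $v=p(s_0)+\frac{\varepsilon}{4L}e_k$. Then $p(s_0)\le v\le p(t)$, and $r_k(v)\ge r_k(p(s_0))-\varepsilon/4>r_k(p(t))$.

For $i\ne k$, Lemma 1 allows us to apply Assumption 2 at $p(s_0)$. By (B3), (4), and (B2),

$$g_i(v)\ge\theta_i+\eta+\frac{\kappa\varepsilon}{4L}\ge\theta_i+\eta+2K\delta>g_i(p(t)).\qquad\square$$

Now add Assumption 3. For any $q\in P$, a seller with $q_i>p_i(t)$ belongs to $I$. Lemma 2, (B2), and Proposition 1 therefore give the following statement.

**(B5)** *If $\lambda_i(q)\ge x_i(t)+2K\delta$ and $r_i(q)\ge\max\{y_i(t),b_i(t)\}+2K\delta$ for every $i$ with $q_i>p_i(t)$, then $q\le p(t)$.*

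### Final Analysis

**Proof of Theorem 1.** The first claim is (B5) with $b_i=-\infty$. If $r(q)\ge r^0$, then $r_i(q)\ge y_i(0)+\varepsilon\ge y_i(t)+2K\delta$ for all $i$. This gives the second claim. □

**Proof of Theorem 2.** (i) Apply (B1) at the review date $0$, and at the seller's last review date in $[0,t]$. At the latter date, prices equaled $p(t)$.

(ii) Suppose that $r_i(q)>r_i(p(t))+2K\varepsilon$ for all $i\in G$. Every seller with $q_i>p_i(t)$ belongs to $G$. By (A1), the hypothesis of (B5) holds, and so $q\le p(t)$.

Let $s\le t$ be the first time at which $p(s)\ge q$. Since $G$ is nonempty, $s>0$, and some seller $i$ has $p_i(s-)<q_i\le p_i(s)$. This seller belongs to $G$, and $s$ is one of its review dates. By Lemma 1, $p_i(s)-q_i\le\varepsilon_i/(2L)$. Hence

$$r_i(p(t))\ge r_i(p(s))-\varepsilon_i\ge r_i(q_i,p_{-i}(s))-\tfrac32\varepsilon_i\ge r_i(q)-\tfrac32K\varepsilon,$$

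a contradiction.

(iii) Take a coalition and a vector $q$ that agrees with $p^0$ outside it. If $q\not\le p^0$, apply (ii), whose sales condition is now vacuous. The seller it supplies belongs to the coalition. If $q\le p^0$, apply (2) and (i) to any member. □

**Proof of Theorem 3.** Pass to a subsequence of quiet price vectors $p^n=p(t_n)$ that converges to $p^*$. By (B1), $r(p^*)\ge r^0$. Also $p^*\ge p^0$, and no coordinate of $p^*$ is at its cap. So $r$ is continuously differentiable near $p^*$.

The Jacobian $J=(\partial r_i/\partial p_j)$ at $p^*$ has off-diagonal entries at least $\kappa$. The Perron–Frobenius theorem, applied to $J$ plus a large multiple of the identity, gives a strictly positive vector $w$ and a real $\mu$ with $w^\top J=\mu w^\top$. The function $\Phi=\sum_iw_ir_i$ has gradient $\mu w$ at $p^*$. We show that $\mu=0$.

Suppose not. There is $c>0$ such that, for all small $d>0$,

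$$\operatorname{sign}(\mu)\,\big(\Phi(z')-\Phi(z)\big)\ge c\|z'-z\|\tag{B6}$$

whenever $z\le z'$ are both within $4d$ of $p^*$. Fix such a $d$. If $p^*\ne p^0$, also require $2d<\|p^*-p^0\|$.

For large $n$, we have $\|p^n-p^*\|<d$, and by Lemma 1 all jumps of the price path have norm less than $d$. Consequently, if $s\le t_n$ and $\|p^n-p(s)\|\ge d$, then some $s'\in[s,t_n]$ has $d\le\|p^n-p(s')\|\le2d$. For this time,

$$\operatorname{sign}(\mu)\,\big(\Phi(p^n)-\Phi(p(s'))\big)\ge cd.\tag{B7}$$

*Case 1: $\mu>0$.* Apply Lemma 2. Here $I$ contains all sellers and $g_i=r_i$. If $\|p^n-p(s_0)\|<d$, then (B6) gives $\Phi(v)\le\Phi(p^n)$, whereas the lemma gives $\Phi(v)>\Phi(p^n)$. Otherwise, (B7) holds for some $s'\in[s_0,t_n]$, whereas the lemma gives $\Phi(p^n)-\Phi(p(s'))\le K\delta\sum_iw_i\to0$. Both alternatives are impossible for large $n$.

*Case 2: $\mu<0$.* At the interior competitive point $p^0$, the Jacobian has a nonnegative diagonal, so its Perron eigenvalue is positive. Hence $p^*\ne p^0$. Taking $s=0$ in (B7), we obtain $s'\le t_n$ with $\Phi(p(s'))\ge\Phi(p^n)+cd$.

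Between the last review of seller $i$ in $[0,s']$ and the time $s'$, each rival reviews at most $K+1$ times. Over this interval, $r_i$ therefore rises by at most $N(K+1)K\varepsilon/2$. With (B1), this gives $r_i(p(s'))\le r_i(p^n)+O(\varepsilon)$ for all $i$, a contradiction for large $n$. □

## Appendix C. Proof of Theorem 4

### Overview

By Theorem 2, seller $k$ can earn appreciably more only if some rival that prices above its initial level falls behind its budget. Such a rival cuts its price. The ratchet limits every price increase to $O(\varepsilon)$, so large cuts cannot recur often.

We work in the deviating system, on the event $\mathscr A\cap\{\sigma<T\}$. Put $r_i^*=r_i(p(\sigma))$ and $\omega=\min_i(p_i^0-l_i)$. The constants $C_1,C_2,\dots$ depend only on the quantities listed in the theorem. Since $\sigma$ is quiet,

$$r_i^*\ge r_i^0-K\varepsilon\ge\tfrac34r_i^0,\qquad b_i(\sigma)\ge r_i^*-\eta-K\varepsilon.\tag{C1}$$

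### A Static Inequality

For $q\in P$, let $m(q)$ be the largest value of $(r_j^*-r_j(q))^+$ over sellers $j\ne k$ with $q_j>p_j^0$. Set $m(q)=0$ if there is no such seller. We claim that

$$r_k(q)\le r_k^*+C_1\big(\varepsilon+m(q)\big).\tag{C2}$$

If $m(q)>\rho/4$, this follows from $r_k\le1$. Otherwise, put $\gamma=2K\varepsilon$ and $a=(m(q)+2\gamma)/\kappa$. Suppose that $r_k(q)>r_k^*+\gamma+La$.

If $q_k+a>u_k$, then $r_k(u_k,q_{-k})>r_k^*>r_k^0/2$, contrary to Assumptions 1 and 2. Thus $q'=q+ae_k$ lies in $P$, and $r_k(q')>r_k^*+\gamma$.

Each $j\ne k$ with $q_j>p_j^0$ has $r_j(q)\ge r_j^*-\rho/4\ge r_j^0/2$. Assumption 2 then gives $r_j(q')\ge r_j^*-m(q)+\kappa a>r_j^*+\gamma$.

So every seller priced above its initial level at $q'$ earns more than $r_i^*+\gamma$. Theorem 2(ii) forces $q'\le p^0$. By (2) and (C1), $r_k(q')\le r_k^*+K\varepsilon$, a contradiction. This proves (C2).

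### The Rivals' Price Paths

Whatever seller $k$ does, a rival raises its price by at most $K\varepsilon/2$ per review. Its total cuts exceed its total increases by at most $1$. Since $T\ge h/\varepsilon$, the total variation of its price is at most

$$1+K\varepsilon T/h\le(K+1)\varepsilon T/h.\tag{C3}$$

Divide $(\sigma,T]$ into blocks of length $B=h/\sqrt\varepsilon$ that end before $T$, and a remainder of length at most $B$. Fix a block $(s,s+B]$. Let $V$ be the sum of the absolute price changes of all rivals in the block. Let $\bar r_i$ be the time average of $r_i(p(\cdot))$ over the block. We claim that

$$\bar r_k\le r_k^*+C_2(\sqrt\varepsilon+V).\tag{C4}$$

This is immediate if $V\ge\omega$, so suppose that $V<\omega$.

Freezing the rivals' prices at $p_{-k}(s)$ changes each average by at most $LV$. The set in Assumption 4 is closed and convex, so it contains the vector of frozen averages. Hence there is $q=(q_k,p_{-k}(s))\in P$ with

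$$r_i(q)\ge\bar r_i-LV\quad\text{for all } i.\tag{C5}$$

Consider a rival $j$ with $q_j>p_j^0$. Since $V<\omega$, its price stays above $l_j$ throughout the block, so none of its cuts is truncated. At each of its reviews in the block, either $\hat\Delta_j>-K\delta$, or it cuts by at least $|\hat\Delta_j|/(2KL)$. In both cases, $\hat\Delta_j\ge-K\delta-2KLV$. Budgets never fall, so

$$\hat r_j\ge b_j(\sigma)-K\delta-2KLV.$$

By (C1) and the definition of $\mathscr A$, the average of $r_j(p(\cdot))$ over each review period of $j$ contained in the block is at least $r_j^*-2K\varepsilon-2KLV$. These periods cover the block except for a length of at most $2Kh=2K\sqrt\varepsilon\,B$. Because revenue rates lie in $[0,1]$,

$$\bar r_j\ge r_j^*-2K\varepsilon-2KLV-2K\sqrt\varepsilon.$$

With (C5), this gives $m(q)\le C_3(\sqrt\varepsilon+V)$. Now (C2), together with (C5) for $i=k$, proves (C4).

### Final Performance Analysis

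Multiply (C4) by $B$ and sum over the blocks. By (C3), the sum of $BV$ is at most $N(K+1)\sqrt\varepsilon\,T$. The remainder contributes at most $B\le\sqrt\varepsilon\,T$. Define

$$Y=\int_0^\sigma r_k(p(s))\,ds+(T-\sigma)\,r_k(p(\sigma))\in[0,T].$$

We have shown that $\int_0^Tr_k(p(s))\,ds\le Y+C_4\sqrt\varepsilon\,T$ on $\mathscr A$, the case $\sigma=T$ being trivial. Expected revenue equals the expectation of this integral, and $\mathbb P(\mathscr A)\ge1-\beta$ in the deviating system too. So the deviation earns at most $\mathbb EY+C_4\sqrt\varepsilon\,T+\beta T$.

Without the deviation, the history up to $\sigma$ has the same law, and hence so does $Y$. By Theorem 2(i), the integral is then at least $Y-K\varepsilon T$ on $\mathscr A$. So the policy earns at least $\mathbb EY-K\varepsilon T-\beta T$. Subtracting the two bounds completes the proof. □
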